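# Infinite-Horizon Limits of MCTS in Continuous-Observation POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Indelman (2026) give polynomial concentration bounds for Monte Carlo Tree Search (MCTS) with partitioned observations at a fixed horizon, and leave the infinite horizon open. We show that no polynomial bound holds for the infinite horizon with discount $\gamma$, and we determine the rates that replace it.

First, take any POMDP with $S\ge2$ states, positive invertible transition matrices and a nondegenerate continuous sensor, such as a Gaussian sensor with affinely independent means. Unless a constant action is optimal, its value function is strongly convex, and the best $n$-node partition tree with finite-state rollouts loses
$$\Theta\Big(\sqrt{\log n}\;e^{-2\sqrt{\log(1/\gamma)\log n/(S-1)}}\Big).$$
With such rollouts, unweighted Voro-POMCPOW has error of at least this order for every exploration bonus, widening rate and depth limit.

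Second, under Kong and Indelman's Hölder assumptions with exponents $\alpha,\beta$, and with observations in $[0,1]^k$, the minimax value error after $n$ simulator calls is $e^{-\sqrt{2\alpha\beta\log(1/\gamma)\log n/k}}$ up to powers of $\log n$. This lower bound uses a countable state space and allows state resets and evaluation of the observation likelihood. A variant of POMCP whose partitions coarsen with depth attains both rates.

## 1 Introduction

Online solvers for Partially Observable Markov Decision Processes (POMDPs), such as POMCP (Silver and Veness, 2010) and POMCPOW (Sunberg and Kochenderfer, 2018), grow a tree of action–observation histories. A continuous observation almost surely never repeats, so the solver must limit its observation branches. Kong and Indelman (2026) analyze solvers that do this by partitioning the observation space. At a fixed horizon, they bound the root error by a partitioning loss plus a polynomially decaying estimation error. They list the extension to infinite horizons as an open problem.

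Part of their bound extends easily, since the horizon prefactor of the partitioning loss is at most $\gamma/(1-\gamma)$. The difficulty is the size of the tree. Accuracy $\varepsilon$ involves on the order of $\log(1/\varepsilon)$ levels, and the numbers of cells at these levels multiply. One might hope to avoid this product by choosing the cells well, or by abandoning trees. We show that the first remedy fails on every nontrivial member of a natural class of finite-state problems. The second fails in the worst case permitted by their assumptions.

The contributions are as follows.

- **An exact rate for each instance.** For finite-state POMDPs with positive invertible transitions and a nondegenerate sensor, the optimal value is either linear or strongly convex (Theorem 1). In the second case we determine the loss of the best partition tree up to constant factors, allowing arbitrary measurable cells (Theorem 2). Polynomial concentration then fails for unweighted Voro-POMCPOW with finite-state rollouts, already with two states (Corollary 1).
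- **A lower bound for all simulation-based planners.** Under the assumptions of Kong and Indelman, the worst-case number of simulator calls is $\exp(\Omega(\log^2(1/\varepsilon)))$ (Theorem 3).
- **A matching solver.** Tapered-POMCP, given its budget in advance, attains the first rate up to a constant. Over the class defined by the Hölder and covering assumptions, it is minimax optimal up to powers of $\log n$ (Theorem 4).

## 2 Background

Polynomial concentration for MCTS at a fixed depth was developed by Auger et al. (2013) and Shah et al. (2022). The closest work is Kong and Indelman (2026), whose fixed-horizon statements our results do not contradict. We refer to the version of their preprint in which Voro-POMCPOW passes the simulated state directly to the nearest cell, and call that solver *unweighted*. Another version of the preprint weights particles by observation likelihoods and adds a belief-trajectory solver. That version also has a finite horizon, as do the particle guarantees of Lim et al. (2023). Theorem 3 applies to all of these solvers.

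For discounted MDPs, sparse sampling (Kearns et al., 2002) uses $\exp(O(\log^2(1/\varepsilon)))$ calls, while the lower bound in that paper is polynomial in $1/\varepsilon$ at a fixed discount. Coquelin and Munos (2007) and Orseau and Munos (2024) prove severe lower bounds for particular exploration rules on adversarial trees. Our bounds do not depend on the exploration rule.

Kara et al. (2024) and Demirci et al. (2025) bound the loss from quantizing observations from above. Kutay et al. (2026) bound the loss of finite-memory controllers from below using Fano's inequality. These works do not determine the loss as a function of tree size. Convexity of the POMDP value is classical (Smallwood and Sondik, 1973). We know of no earlier form of the strong convexity dichotomy.

Several tools are borrowed. The volume bound on a cell's variance is standard in quantization (Graf and Luschgy, 2000), and second-order approximation of convex objects goes back to Dudley (1974). Moment matching comes from Lepski et al. (1999) and Cai and Low (2011), and its use against collision statistics from Raskhodnikova et al. (2009). Lower resolution at greater depth appears in Kearns et al. (2002) and Grover and Dimitrakakis (2021). Depth-dependent bonuses appear in Coquelin and Munos (2007).

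## 3 Preliminary

### 3.1 Discounted POMDPs

We consider a POMDP $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,r,\gamma,b_0\rangle$ with Polish spaces $\mathcal X,\mathcal Z$, finitely many actions, rewards $r(x,a)\in[0,1]$, and $\gamma\in(0,1)$. The simulator $G(x,a)$ returns a next state, an observation and the reward. Write $g=\log(1/\gamma)$ and $V_{\max}=1/(1-\gamma)$.

Let $v_\pi(x)$ be the expected discounted return of a history-dependent policy $\pi$ from state $x$. The optimal value $V^*(b)=\sup_\pi\int v_\pi\,db$ is convex. With $\psi$ the Bayes update, it satisfies
$$V^*(b)=\max_aQ^*(b,a),\qquad Q^*(b,a)=r(b,a)+\gamma\,\mathbb E_{z\mid b,a}V^*(\psi(b,a,z)).$$

The following are the conditions on the model in Assumptions 5.1–5.4 of Kong and Indelman. We impose them on all beliefs and actions. Here $D$ is the metric on $\mathcal Z$, $W^1$ is the Wasserstein distance, and $\alpha,\beta\in(0,1]$.

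**Assumption 1 (Hölder update).** $W^1(\psi(b,a,z),\psi(b,a,z'))\le L_\psi D(z,z')^\alpha$.

**Assumption 2 (Hölder value).** $|V^*(b)-V^*(b')|\le L_VW^1(b,b')^\beta$.

**Assumption 3 (Covering).** For $\rho\in(0,1]$, at most $C_{\rm cov}\rho^{-k}$ balls of radius $\rho$ cover $\mathcal Z$.

**Assumption 4 (Ball mass).** For some $c_\nu,r_0>0$, the next observation falls in any given ball of radius $\rho\le r_0$ with probability at least $c_\nu\rho^k$.

All our rates have the form
$$R_d(n;\gamma)\triangleq\exp\Big(-\sqrt{\tfrac2d\log(1/\gamma)\log n}\Big).$$
This tends to zero more slowly than every negative power of $n$. It equals $\varepsilon$ when $\log n=d\log^2(1/\varepsilon)/(2g)$.

### 3.2 MCTS with Observation Partitions

A *partition policy* is an infinite rooted tree. Each node carries an action and a finite measurable partition of $\mathcal Z$, and has one child per cell. The agent plays the action and moves to the child whose cell contains the observation.

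Let $\Pi(n,B)$ be the set of partition policies with at most $nB^t$ nodes at depth $t$, for every $t$. Define
$$\ell_B(n)\triangleq V^*(b_0)-\sup_{\pi\in\Pi(n,B)}V^\pi(b_0).$$

Once random seeds are fixed, this class contains every $n$-node search tree followed by a *$B$-state rollout*. Such a rollout chooses actions from one of $B$ internal states, which it initializes and updates from raw observations. Its rules may be randomized, and may depend on time and on the last existing tree node visited. It cannot read the hidden state. Uniformly random rollouts have $B=1$, and rules that react to the latest observation have $B\le|\mathcal A|$.

A simulation of unweighted Voro-POMCPOW starts from $x\sim b_0$. At each node it chooses an action from the stored statistics and calls $G$. If a widening test on the visit counts succeeds, it creates a cell centered at the observation and finishes with a rollout. Otherwise it continues in the nearest cell with the simulated next state. The estimate $\hat V_n$ is the mean of $n$ returns.

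For a partition $\mathcal P$ and a cell $c$, put $p_c=\mathbb P(z\in c\mid b,a)$ and $b_c=\mathbb E[\psi(b,a,z)\mid z\in c]$. Cells of probability zero are ignored. The *one-step partitioning loss* is
$$\Gamma(b,a,\mathcal P)\triangleq\mathbb E\,V^*(\psi(b,a,z))-\sum_cp_cV^*(b_c).$$
It is nonnegative by convexity, and
$$Q^*(b,a)=r(b,a)+\gamma\,\Gamma(b,a,\mathcal P)+\gamma\sum_cp_cV^*(b_c).\tag{1}$$

**Remark 1 (Cells and centers).** Kong and Indelman define an auxiliary value by updating beliefs at cell centers. We condition on the whole cell, because that is the law of the state when the policy is executed or simulated as above.

## 4 Infinite-Horizon Analysis in Finite-State POMDP

This section treats finitely many states and continuous observations. The bounds hold for each fixed problem, even when the tree is designed with full knowledge of the model.

### 4.1 Regular Models

Let $\mathcal X=\{1,\dots,S\}$ with $S\ge2$, and let $\Delta$ be the belief simplex. Let $P_a$ be the column-stochastic transition matrix of action $a$. Put $\bar{\mathbb P}=\frac1S\sum_x\mathbb P_Z(\cdot\mid x)$, and define the normalized likelihood vector $\Lambda(z)\in\Delta$ by
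$$\Lambda_x(z)=\frac1S\,\frac{d\mathbb P_Z(\cdot\mid x)}{d\bar{\mathbb P}}(z).$$

**Assumption 5 (Regular model).**

1. Every $P_a$ is invertible and has positive entries.
2. Under $\bar{\mathbb P}$, the vector $\Lambda$ has a bounded density $f$ on $\Delta$ that is continuous and positive in the interior.

Two sensors illustrate the second condition.

*Gaussian sensor.* Let $z\sim\mathcal N(m_x,I)$ with affinely independent means $m_x$. The vector of log-likelihood ratios is a mixture of nondegenerate Gaussians. The Jacobian factor in passing to $\Delta$ grows at most exponentially in these ratios, so $f$ is bounded.

*Linear sensor.* Let $\mathcal Z=\Delta$, and let $z$ have density $Sz_x$ relative to the uniform law. Then $\Lambda(z)=z$ and $f$ is constant. With positive transitions, the predictive density is bounded below and the Bayes update is uniformly Lipschitz in $z$. Hence Assumptions 1–4 also hold, with $\alpha=\beta=1$, $k=S-1$ and the discrete metric on states.

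### 4.2 Theoretical Analysis

Call a POMDP *trivial* if there is one action whose repetition is optimal from every belief.

**Theorem 1 (Curvature Dichotomy).** *Under Assumption 5, either the POMDP is trivial, or $V^*(b)-c_0\|b\|_2^2$ is convex on $\Delta$ for some $c_0>0$.*

*Proof sketch.* Averaging over the sensor smooths the value by a multiplicative convolution. The directions in which all such smoothings are flat form a linear space. The Bellman equation maps flat directions to flat directions through the matrices $P_a$. Positivity and invertibility force one nontrivial flat direction to generate all directions, which makes $V^*$ linear. Appendix B gives the proof. ∎

Strong convexity means that every cell at every depth loses value in proportion to the posterior variance that it discards.

**Theorem 2 (Optimal Loss of a Partition Tree).** *Let a nontrivial POMDP satisfy Assumption 5, and put $d=(S-1)/2$. There are constants $c_1,C>0$, depending only on the model, such that for every $b_0$, $n\ge2$ and $B\ge1$,*
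$$c_1B^{-1/d}\sqrt{\log n}\;R_d(n;\gamma)\;\le\;\ell_B(n)\;\le\;C\sqrt{\log n}\;R_d(n;\gamma).$$
*The upper bound is achieved by a tree with at most $n$ nodes followed by a constant action.*

*Proof sketch.* Entering a cell of conditional probability $p_t$ at depth $t$ costs at least a constant times $\gamma^tp_t^{1/d}$. The product $p_1\cdots p_T$ is the probability of a depth-$T$ node, and there are at most $nB^T$ such nodes. The arithmetic–geometric mean inequality gives the lower bound for $T$ of order $\sqrt{\log n}$. The partitions of Section 5.2 give the upper bound. Appendix C gives the proof. ∎

**Corollary 1 (Failure of Polynomial Concentration).** *In the setting of Theorem 2, run unweighted Voro-POMCPOW with a $B$-state rollout, for fixed $B$. Allow any exploration bonus, widening parameters and depth limit, all possibly depending on $n$. Then*
$$\mathbb P\Big(\hat V_n\le V^*(b_0)-\tfrac12\ell_B(n)\Big)\ \ge\ 1-\exp\Big(-\frac{n\,\ell_B(n)^2}{2V_{\max}^2}\Big)\ \longrightarrow\ 1.$$
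*In particular, no constants $C$, $\xi>0$ and $\eta<1$ give $\mathbb P(n|\hat V_n-V^*(b_0)|\ge n^\eta u)\le Cu^{-\xi}$ for all $n,u\ge1$.*

For a concrete instance, let $x\in\{\pm1\}$ flip with probability $1/4$ at each step. Let $z\in[-1,1]$ have density $(1+xz)/2$, and pay $1$ for guessing $x$. This problem is nontrivial and satisfies Assumptions 1–5. Its optimal tree loss has order $\sqrt{\log n}\,e^{-2\sqrt{g\log n}}$.

**Remark 2 (Role of the hypotheses).** Invertibility cannot simply be dropped. If each $P_a$ has identical columns, an $|\mathcal A|$-state controller is optimal, so $\ell_{|\mathcal A|}(n)=0$. The tree structure also matters. For a known model with fixed $S$, belief grids merge histories and converge polynomially (Lovejoy, 1991).

## 5 Infinite-Horizon Analysis in Hölder-Continuous POMDP

We now ask whether a solver of a different kind can have a polynomial rate under Assumptions 1–4 alone.

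### 5.1 Theoretical Analysis

A *planner with budget $n$* makes at most $n$ adaptive calls to $G$, at any states and actions, and outputs $\hat V_n$. It sees the simulated states. It knows $b_0$, the metrics, the reward function and the observation density, and its computation is unlimited. It accesses the transition kernel by sampling.

**Theorem 3 (Lower Bound for Every Planner).** *Fix $\gamma\in(0,1)$, $\alpha,\beta\in(0,1]$, an integer $k\ge1$ and $p\in[0,\frac12]$. Put $d=k/(\alpha\beta)$. There are a constant $C$ and a family of POMDPs $(\mathcal M_\theta)$ with the following properties.*

1. *The members share a countable compact state space, two actions and $\mathcal Z=[0,1]^k$. They differ only in the transition out of the initial state.*
2. *They satisfy Assumptions 1–3 with common constants. If $p>0$, they satisfy Assumption 4 with $c_\nu=p$.*
3. *Let $\varepsilon_n=(\log n)^{-C}R_d\big(n;(1-p)\gamma\big)$. For every sequence of planners with budgets $n$,*
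$$\liminf_{n\to\infty}\ \sup_\theta\ \mathbb P_\theta\big(|\hat V_n-V^*_\theta(b_0)|\ge\varepsilon_n\big)\ge\tfrac12.$$
*Moreover, for some single $\theta$, this probability has upper limit at least $\frac12$.*

*Proof sketch.* The state holds a stack of symbols and a hidden bit. One symbol is displayed at each step, and the agent guesses the bit after the last one. A state with $j$ symbols is worth $O(\gamma^j)$, so all such states can be close together without violating Assumption 2. Assumption 1 then permits about $\gamma^{-dj}$ distinguishable symbols at that step. This gives about $\exp(dgj^2/2)$ stacks of height $j$, each with its own bias for the bit. With fewer samples than stacks, moment matching hides the mean absolute bias. Appendix D gives the proof. ∎

### 5.2 Tapered-POMCP

The matching solver searches to a depth $T\approx\sqrt{2\log n/(dg)}$. At depth $t$ it uses a fixed Voronoi partition with $O(\gamma^{-d(T-t)})$ cells, so that each level contributes a discounted loss of $O(\gamma^T)$. It keeps root sampling, upper-confidence action selection and mean backups. Appendix A specifies it.

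**Theorem 4 (Matching Upper Bound).** *Suppose that either*

1. *Assumptions 1–3 hold and $d=k/(\alpha\beta)$; or*
2. *Assumption 5 holds, $\Lambda(z)$ can be evaluated, and $d=(S-1)/2$.*

*Given $n\ge2$ and $\delta\in(0,1)$, Tapered-POMCP runs $n$ simulations of length $O(\sqrt{\log n})$. With probability at least $1-\delta$,*
$$|\hat V_n-V^*(b_0)|\le C\sqrt{\log(2n/\delta)}\;R_d(n;\gamma).$$
*In the first case, $C$ depends only on $\gamma$, $|\mathcal A|$ and the constants of Assumptions 1–3. In the second, it depends only on $\gamma$, $|\mathcal A|$, $S$ and $\|f\|_\infty$.*

*Proof sketch.* Partitioning and truncation together cost $O((T+1)\gamma^T)$. An induction that uses no action gaps bounds the estimation error by the square root of the number of cell sequences divided by $n$, up to a factor exponential in $T$ and a logarithm. Appendix E gives the proof. ∎

Counting simulator calls in place of simulations changes $R_d$ by a factor $1+o(1)$. Theorem 3 with $p=0$ and Theorem 4 therefore determine the minimax error under Assumptions 1–3 up to powers of $\log n$, for $\mathcal Z=[0,1]^k$ and sufficiently large $L_\psi,L_V$.

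Taking $p>0$ small gives a similar conclusion under all four assumptions. For $\lambda>\sqrt{2g/d}$, no planner has error at most $e^{-\lambda\sqrt{\log n}}$ with probability $2/3$, for all large $n$, on every POMDP that satisfies them.

## 6 Conclusion

Polynomial concentration for partition-based MCTS does not extend to discounted infinite horizons. Under the Hölder and covering assumptions, the minimax error is $\exp(-\Theta(\sqrt{\log n}))$, with an explicit constant in the exponent. Partition trees with finite-state rollouts have a rate of the same form on every nontrivial regular finite-state model. Partitions that coarsen with depth attain both rates.

**Limitations.** Assumption 5 requires a sensor with $S-1$ informative dimensions. Corollary 1 does not cover likelihood-weighted solvers, or rollouts that use the hidden state or an exact belief. Theorem 3 covers them, but its state space has infinite covering dimension. For a prescribed $c_\nu=p>0$, our bounds leave the gap between $\gamma$ and $(1-p)\gamma$. The results concern root value estimates and tree policies, and do not bound the return of an agent that replans at every step.

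# Supplementary Materials

Constants $C,c'>0$ may change between occurrences. They depend only on the model or on the fixed parameters of the theorem being proved.

## A Algorithm and Parameter Design

### A.1 Parameter Design

For $\varepsilon\in(0,1]$, define a partition $\mathcal P(\varepsilon)$ as follows, breaking ties in a fixed order.

- In case 1 of Theorem 4, take the Voronoi cells of the centers of a minimal cover of $\mathcal Z$ by balls of radius $\varepsilon^{1/(\alpha\beta)}$.
- In case 2, take the Voronoi cells of a minimal Euclidean $\sqrt\varepsilon$-net of $\Delta$, and pull them back by $\Lambda$.

In both cases $|\mathcal P(\varepsilon)|\le C_1\varepsilon^{-d}$ for a known $C_1\ge1$. Let $T\ge0$ be the largest integer with
$$\big(64|\mathcal A|C_1\gamma^{-2}\big)^T\exp(dgT^2/2)\le n.\tag{2}$$
For $1\le t\le T$, put $\mathcal P_t=\mathcal P(\gamma^{T-t})$ and $m_t=|\mathcal P_t|$. Define, backward in $t$,
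$$E_T=V_{\max}\sqrt{\log(2n/\delta)},\qquad \zeta_t=2\sqrt{m_{t+1}}\,E_{t+1},\qquad E_t=4\sqrt{|\mathcal A|}\,\zeta_t.$$

### A.2 Algorithm: Tapered-POMCP

Repeat $n$ times: draw $x\sim b_0$ and call Simulate$(x,\text{root},0)$. Output the mean of the returns.

**Simulate$(x,h,t)$**

1. If $t=T$, return $0$.
2. If $h$ has an untried action, let $a$ be the first one. Otherwise let $a$ be the first maximizer of $\hat Q(h,a)+\zeta_t/\sqrt{N(h,a)}$.
3. Draw $(x',z,r)\sim G(x,a)$, and let $c$ be the cell of $\mathcal P_{t+1}$ containing $z$.
4. Set $Y=r+\gamma\,\text{Simulate}(x',hac,t+1)$.
5. Increment $N(h,a)$, include $Y$ in the running mean $\hat Q(h,a)$, and return $Y$.

## B Proof of Theorem 1

Products, quotients and scalar functions of vectors are taken coordinatewise. Let $\Omega=(0,\infty)^S$, and let $\mathbf 1$ be the all-ones vector.

Extend $V^*$ to $\mathbb R^S$ by $V(y)=\sup_\pi\langle v_\pi,y\rangle$. This function is convex, Lipschitz and positively homogeneous. Given the propagated belief $\mu=P_ab$, the observation has density $S\langle\Lambda,\mu\rangle$ relative to $\bar{\mathbb P}$, and the posterior is $\Lambda\mu/\langle\Lambda,\mu\rangle$. So for $y\ge0$ the Bellman equation reads
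$$V(y)=\max_aQ_a(y),\qquad Q_a(y)=\langle r(\cdot,a),y\rangle+\gamma J(P_ay),$$
where
$$J(\mu)=S\int_\Delta V(\lambda\mu)f(\lambda)\,d\lambda.$$

**Step 1: Smoothing.** Let $\Phi$ be the set of nonnegative smooth functions with compact support in $\Omega$. For $\varphi\in\Phi$ and $\mu\in\Omega$, put
$$J_\varphi(\mu)=\int_\Omega V(w\mu)\varphi(w)\,dw,\qquad \varphi_\mu(y)=\frac{\varphi(y/\mu)}{\prod_x\mu_x}.$$
The function $J_\varphi$ is convex. The map $\varphi\mapsto\varphi_\mu$ is a bijection of $\Phi$, and a change of variables gives $J_\varphi(\mu\nu)=J_{\varphi_\mu}(\nu)$. Taking $\nu=\mathbf 1$ shows that $J_\varphi$ is smooth.

Let $H_\varphi=\nabla^2J_\varphi(\mathbf 1)$. It is positive semidefinite and additive in $\varphi$. Differentiating the last identity twice in $\nu$ gives
$$\nabla^2J_\varphi(\mu)[v,v]=H_{\varphi_\mu}[v/\mu,v/\mu].\tag{3}$$

Write $w=t\lambda$ with $\lambda\in\Delta$. By homogeneity, $J_\varphi(\mu)=\int_\Delta V(\lambda\mu)\tilde\varphi(\lambda)\,d\lambda$ for a bounded $\tilde\varphi\ge0$ with compact support in the interior of $\Delta$. The density $f$ is bounded below on that support. Hence, for some $\epsilon_\varphi>0$,
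$$J-\epsilon_\varphi J_\varphi\ \text{ is convex on }\Omega.\tag{4}$$

**Step 2: Flat directions.** Define the linear space $\mathcal K=\bigcap_{\varphi\in\Phi}\ker H_\varphi$. It has two properties.

*(a) If $J$ is affine on a segment $[\mu-v,\mu+v]\subset\Omega$, then $v/\mu\in\mathcal K$.*

By (4), $J$ is the sum of $\epsilon_\varphi J_\varphi$ and another convex function. So each $J_\varphi$ is affine on the segment. Now use (3), positive semidefiniteness, and the fact that $\varphi_\mu$ ranges over $\Phi$.

*(b) If $u\in\mathcal K$ and $y\in\Omega$, then $V$ is affine on $[y,\exp(u)y]$.*

Put $y(t)=\exp(tu)y$, so that $y'(t)=u\,y(t)$. By (3) and positive semidefiniteness, $\nabla^2J_\varphi(y(t))\,y'(t)=0$. Thus $J_\varphi$ has equal gradients at $y(0)$ and $y(1)$. Being convex, it is affine on the segment joining them. Let $\varphi$ run through probability densities whose supports shrink to $\mathbf 1$. Then $J_\varphi\to V$ pointwise, which proves (b).

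**Step 3: If $\mathcal K\subseteq\mathbb R\mathbf 1$, the value is strongly convex.** Finitely many of the kernels already intersect in $\mathcal K$. Summing the corresponding functions gives $\varphi^0\in\Phi$ with $\ker H_{\varphi^0}=\mathcal K$.

Let $p_0>0$ be the smallest entry of the matrices $P_a$, and put $\Delta_0=\{\mu\in\Delta:\min_x\mu_x\ge p_0\}$. Choose $\varphi\in\Phi$ that is at least $\max\varphi^0$ on the compact set $\{y/\mu:y\in\operatorname{supp}\varphi^0,\ \mu\in\Delta_0\}$. Then $\varphi_\mu-\varphi^0\in\Phi$ for all $\mu\in\Delta_0$, and (3) gives
$$\nabla^2J_\varphi(\mu)[v,v]\ge H_{\varphi^0}[v/\mu,v/\mu].$$
If $v\ne0$ and $\sum_xv_x=0$, then $v/\mu$ has entries of both signs, so the right side is positive. By compactness it is at least $c'\|v\|_2^2$, uniformly over $\mu\in\Delta_0$.

By (4), $J$ is strongly convex on $\Delta_0$. Each $P_a$ is invertible and maps $\Delta$ into $\Delta_0$. So there is $c_0>0$ such that every $Q_a(b)-c_0\|b\|_2^2$ is convex on $\Delta$. Their maximum $V^*(b)-c_0\|b\|_2^2$ is then convex.

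**Step 4: Otherwise $\mathcal K=\mathbb R^S$.** Suppose $u\in\mathcal K$ is not a constant vector. Put $\tau=\tanh(u/2)$. This vector is not constant, and $(\mathbf 1+\tau)/(\mathbf 1-\tau)=\exp(u)$. By (b), $V$ is affine on $[y-\tau y,y+\tau y]$ for every $y\in\Omega$.

Given $y$, choose $a$ with $Q_a(y)=V(y)$. On this segment, $Q_a-V$ is convex, nonpositive, and zero at the midpoint. It therefore vanishes on the segment. So $J$ is affine on the image of the segment under $P_a$, and (a) gives
$$P_a(\tau y)/(P_ay)\in\mathcal K.$$

Let $w$ be orthogonal to $\mathcal K$. At every $y\in\Omega$, at least one of the finitely many rational functions $\langle w,P_a(\tau y)/(P_ay)\rangle$ vanishes. Their product is identically zero, so one of them is identically zero. For that action put $M=P_a\operatorname{diag}(\tau)P_a^{-1}$. Substituting $\mu=P_ay$ gives
$$\sum_{x,x'}w_xM_{xx'}\frac{\mu_{x'}}{\mu_x}=0$$
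on a nonempty open set.

The functions $1$ and $\mu_{x'}/\mu_x$, for $x\ne x'$, are linearly independent on every nonempty open set. So if $w_x\ne0$, then $M_{xx'}=0$ for all $x'\ne x$. Row $x$ of the identity $MP_a=P_a\operatorname{diag}(\tau)$ then reads
$$M_{xx}(P_a)_{xi}=(P_a)_{xi}\,\tau_i\qquad\text{for all }i.$$
Since $(P_a)_{xi}>0$, the vector $\tau$ is constant, a contradiction. Hence $w=0$ and $\mathcal K=\mathbb R^S$.

**Step 5: Triviality.** If $\mathcal K=\mathbb R^S$, then (b) makes $V$ affine on every segment in $\Omega$. By continuity and homogeneity, $V$ is linear on the nonnegative orthant, and so is every $Q_a$. Choose $a$ with $Q_a(\mathbf 1)=V(\mathbf 1)$. The linear function $V-Q_a$ is nonnegative on the orthant and zero at $\mathbf 1$, so it is zero. Thus $a$ attains the Bellman maximum at every belief, and repeating it is optimal. ∎

## C Proof of Theorem 2 and Corollary 1

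Recall that $S-1=2d$.

**Step 1: One-step loss.** Fix $b$ and $a$, and put $\mu=P_ab\in\Delta_0$. Under the predictive law, $\Lambda$ has density $S\langle\lambda,\mu\rangle f(\lambda)\le S\|f\|_\infty$. It is recovered from the posterior $\psi$ by
$$\Lambda=\frac{\psi/\mu}{\langle\mathbf 1,\psi/\mu\rangle}.$$
This map is Lipschitz on $\Delta$, uniformly over $\mu\in\Delta_0$. Consequently
$$\mathbb P(\|\psi-y\|_2\le\rho)\le C\rho^{2d}\qquad\text{for all }y\in\Delta,\ \rho>0.$$

For a cell $c$, take $y=b_c$ and choose $\rho$ with $C\rho^{2d}=p_c/2$. At least half of the cell's probability lies outside this ball, so
$$\mathbb E\big[\|\psi-b_c\|_2^2\mid z\in c\big]\ge\rho^2/2\ge c'p_c^{1/d}.$$
Apply Jensen's inequality within each cell to the convex function in Theorem 1. For every partition $\mathcal P$ this gives
$$\Gamma(b,a,\mathcal P)\ge c_0\sum_cp_c\,\mathbb E\big[\|\psi-b_c\|_2^2\mid z\in c\big]\ge c'\sum_cp_c^{1+1/d}.\tag{5}$$

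**Step 2: Accumulation.** Fix $\pi\in\Pi(n,B)$ and $T\ge1$. Let $h_t$ be the node reached at time $t$, and let $b_{h_t}$ be the law of the state given that node. Let $\Gamma_t$ be the one-step loss at $h_{t-1}$, and let $p_t$ be the conditional probability of the cell entered at time $t$.

Apply $V^*\ge Q^*$ and (1) at the first $T$ levels:
$$V^*(b_0)\ge\mathbb E\Big[\sum_{t=0}^{T-1}\gamma^tr(x_t,a_t)+\sum_{t=1}^T\gamma^t\Gamma_t+\gamma^TV^*(b_{h_T})\Big].$$
The continuation value of $\pi$ at $h_T$ is at most $V^*(b_{h_T})$. By (5) and the arithmetic–geometric mean inequality,
$$V^*(b_0)-V^\pi(b_0)\ge c'\,\mathbb E\sum_{t=1}^T\gamma^tp_t^{1/d}\ge c'\,T\gamma^{(T+1)/2}\,\mathbb E\big[(p_1\cdots p_T)^{1/(dT)}\big].$$

The product $p_1\cdots p_T$ is the probability of the node $h_T$. So the last expectation equals $\sum_h\mathbb P(h)^{1+1/(dT)}$, summed over at most $nB^T$ nodes. By convexity it is at least $(nB^T)^{-1/(dT)}$. Therefore
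$$\ell_B(n)\ge c'B^{-1/d}\,T\exp\Big(-\frac{g(T+1)}2-\frac{\log n}{dT}\Big).$$
For $T=\lceil\sqrt{2\log n/(dg)}\rceil$, the exponential is at least $\gamma R_d(n;\gamma)$. This proves the lower bound.

**Step 3: Upper bound.** Take $T$ and the partitions from Appendix A.1, case 2. Follow an optimal policy for the resulting $T$-step problem, and then repeat any action. By (2), the first $T+1$ levels of this policy have at most $(T+1)\prod_tm_t\le n$ nodes in total. It does not branch afterwards, so it belongs to $\Pi(n,1)$. Rewards are nonnegative, so its value is at least the optimal $T$-step value with these partitions. Inequalities (8) and (10) of Appendix E bound its loss by $C\sqrt{\log n}\,R_d(n;\gamma)$. ∎

**Proof of Corollary 1.** Each simulation creates at most one history node. Before simulation $i\le n$, the tree therefore has at most $n$ history nodes.

Condition on the earlier simulations and on the solver's random seeds for simulation $i$. The action, the outcome of the widening test and the Voronoi partition are then fixed at every existing node. After a successful widening test, the later actions depend on observations only through the rollout's internal states.

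The simulation thus executes a partition policy until the depth limit. A depth-$t$ node of this policy is either an existing node, or is specified by a shallower existing node and a sequence of at most $t$ internal states. Each existing node accounts for at most $B^t$ of them. So the policy belongs to $\Pi(n,B)$.

Truncation can only reduce the return. Each return therefore lies in $[0,V_{\max}]$ and has conditional mean at most $V^*(b_0)-\ell_B(n)$, given the earlier simulations. The Azuma–Hoeffding inequality gives the stated probability, which tends to one by Theorem 2. For the last assertion, take $u=n^{1-\eta}\ell_B(n)/2$, which tends to infinity. ∎

## D Proof of Theorem 3

Put $\tilde\gamma=(1-p)\gamma$ and $\tilde g=\log(1/\tilde\gamma)$. Give $\mathcal Z=[0,1]^k$ the supremum metric.

**Step 1: The model.** For $j\ge1$, let
$$\nu_j=\big\lceil j^{-3}\tilde\gamma^{-j/(\alpha\beta)}\big\rceil.$$
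Divide the cube $(\frac1{j+1},\frac1j)^k$ into a family $\mathcal C_j$ of $\nu_j^k$ disjoint open cubes of side $s_j=1/(j(j+1)\nu_j)$. Cubes from different families are disjoint. Put $\mathcal U_j=\mathcal C_j\times\dots\times\mathcal C_1$ and $M_j=|\mathcal U_j|$. Then
$$\tfrac12d\tilde gj^2-3kj\log j\ \le\ \log M_j\ \le\ Cj^2.\tag{6}$$

*States.* There are an initial state $x_*$, an absorbing state $\bot$, and the *level-$j$ states* $(u,y)\in\mathcal U_j\times\{\pm1\}$, where $u=(u_j,\dots,u_1)$. The initial belief is $\delta_{x_*}$.

*Metric.* Let $\rho(\bot)=0$ and $\rho(x_*)=1$, and let $\rho(x)=\rho_j\triangleq\tilde\gamma^{(j-1)/\beta}$ on level $j$. Distinct states $x,x'$ are at distance $\rho(x)+\rho(x')$. The state space is countable and compact, and
$$W^1(b,b')=\sum_x\rho(x)\,|b(x)-b'(x)|.$$
Indeed, routing all excess mass through $\bot$ gives the upper bound. The 1-Lipschitz test function $\rho\cdot\operatorname{sign}(b-b')$ gives the lower bound.

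*Transitions.* These ignore the action. A level-$j$ state drops the symbol $u_j$ and moves to level $j-1$ with probability $(1-p)(1-j^{-2})$. Otherwise it moves to $\bot$. In particular, level 1 always moves to $\bot$.

The parameter $\theta$ assigns a number $\theta_u\in[-1,1]$ to each $u\in\bigcup_j\mathcal U_j$. The initial state moves to $\bot$ with probability $\frac12$, and to the level-$j$ state $(u,y)$ with probability
$$\frac{1+y\theta_u}{4j(j+1)M_j}.$$

*Observations.* The states $\bot$ and $x_*$ emit uniformly. For $c\in\mathcal C_j$, let $\tau_c(z)=(2/s_j)\operatorname{dist}(z,\mathbb R^k\setminus c)\in[0,1]$. A level-$j$ state emits with density $A_j\tau_{u_j}(z)^j$, where $A_j$ normalizes. Since $\tau_c\ge\frac12$ on a cube of side $s_j/2$, we have $A_j\le2^j(2/s_j)^k\le C^j$.

*Rewards.* The actions are $\pm1$. A level-1 state pays $1$ if $a=y$. All other rewards are zero.

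**Step 2: Assumptions 2, 3 and 4.** Assumption 3 holds for the cube. Every state moves to $\bot$ with probability at least $p$, so every predictive density is at least $p$. For $p>0$ this gives Assumption 4 with $c_\nu=p$ and $r_0=1$.

A trajectory collects at most one nonzero reward. From level $j$ it comes after $j-1$ steps, with probability at most $(1-p)^{j-1}$. Hence $0\le v_\pi(x)\le\rho(x)^\beta$ for all $\pi$ and $x$. By Hölder's inequality,
$$|V^*(b)-V^*(b')|\le\sum_x\rho(x)^\beta|b(x)-b'(x)|\le2^{1-\beta}W^1(b,b')^\beta.$$

**Step 3: Assumption 1.** Let $b$ be any belief and $b^-$ its propagation. Then $b^-(x_*)=0$ and $b^-(\bot)>0$. Every state sends to level $j$ at most $(j+1)^2$ times the mass that it sends to $\bot$.

For $c\in\mathcal C_j$, consider the level-$j$ states with $u_j=c$. Write their total mass under $b^-$ as $\lambda_cb^-(\bot)$, so that $\lambda_c\le(j+1)^2$. Let $\mu_c$ be their conditional law, chosen arbitrarily on these states if $\lambda_c=0$. Because the cubes are disjoint, Bayes' rule gives
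$$\psi(b,a,z)=\delta_\bot+\sum_cw_c(z)(\mu_c-\delta_\bot),\qquad w_c(z)=\frac{\lambda_cA_j\tau_c(z)^j}{1+\lambda_cA_j\tau_c(z)^j}.$$

The function $t\mapsto t^j/(1+t^j)$ is $j$-Lipschitz on $[0,\infty)$, and $(\lambda_cA_j)^{1/j}\le C$. So $w_c$ has Lipschitz constant at most
$$Cj/s_j\le Cj^3\nu_j\le C\tilde\gamma^{-j/(\alpha\beta)}.$$
Since $0\le w_c\le1$ and $\min(1,t)\le t^\alpha$,
$$\rho_j\,|w_c(z)-w_c(z')|\le C\rho_j\tilde\gamma^{-j/\beta}D(z,z')^\alpha\le CD(z,z')^\alpha.$$
At most two cubes contain $z$ or $z'$. The formula for $W^1$ now gives Assumption 1, with a constant independent of $b$ and $\theta$.

**Step 4: The value.** A reward at time $j$ requires that the first transition enters level $j$ and that the state survives to level 1. This event has probability
$$\frac1{2j(j+1)}\,(1-p)^{j-1}\prod_{i=2}^j(1-i^{-2})=\frac{(1-p)^{j-1}}{4j^2}.$$
On this event $u$ is uniform on $\mathcal U_j$, and $z_1,\dots,z_j$ identify it. Given $u$, these observations are independent of $y$. The best guess is $\operatorname{sign}\theta_u$, which succeeds with probability $(1+|\theta_u|)/2$. Actions affect only the current reward, so
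$$V^*_\theta(b_0)=\sum_{j\ge1}\omega_j(1+\bar\theta_j),\qquad \omega_j=\frac{\gamma^j(1-p)^{j-1}}{8j^2},\qquad \bar\theta_j=\frac1{M_j}\sum_{u\in\mathcal U_j}|\theta_u|.\tag{7}$$

**Step 5: A prior on $\theta$.** Let $K_j=4j^2$, and draw independent fair bits $\sigma_j\in\{0,1\}$. For each $u\in\mathcal U_j$, independently draw $I_u$ uniformly from $\{0,\dots,K_j-1\}$, and set
$$\theta_u=\sin\frac{\pi(2I_u+\sigma_j)}{K_j}.$$

Write $K=K_j$. For $i<K$, the function $\sin^i$ is a trigonometric polynomial of degree less than $K$. Its mean over $K$ equally spaced angles does not depend on their offset. So the moments of $\theta_u$ of order less than $K$ do not depend on $\sigma_j$.

In contrast, summing the sines shows that $\mathbb E[|\theta_u|\mid\sigma_j]$ equals $\frac2K\cot\frac\pi K$ if $\sigma_j=0$, and $\frac2K\csc\frac\pi K$ if $\sigma_j=1$. These two means differ by
$$\frac2K\tan\frac\pi{2K}\ge\frac\pi{K^2}.$$
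By Chebyshev's inequality, $\bar\theta_j$ is within $1/(2K^2)$ of its conditional mean, except with probability at most $4K^4/M_j$.

**Step 6: Indistinguishability.** Only calls at $x_*$ depend on $\theta$. The planner's output is therefore a randomized function of $n$ independent successors of $x_*$. Let $j=j(n)$ be the least index with $M_j\ge n$, so that $j\to\infty$. Reveal to the planner all parameters outside level $j$.

Call $u$ the *address* of a sample $(u,y)$, and give $\bot$ its own address. The law of the $n$ addresses does not depend on $\theta$. The probability that some level-$j$ address occurs at least $K$ times is at most
$$M_j\binom nKM_j^{-K}\le\frac{M_j}{K!}.$$
This tends to zero by (6), because $K=4j^2$.

Condition on an address sequence without such a repetition. Given $\sigma_j$, the probability of any sequence of level-$j$ labels is a product over addresses $u$ of terms
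$$\mathbb E\Big[\prod_i\frac{1+y_i\theta_u}2\ \Big|\ \sigma_j\Big],$$
where $i$ runs over the samples with address $u$. Each integrand is a polynomial in $\theta_u$ of degree less than $K$, so its expectation does not depend on $\sigma_j$. Hence every rule for guessing $\sigma_j$ succeeds with probability at most $\frac12+o(1)$.

Now solve (7) for $\bar\theta_j$ with $\hat V_n$ in place of the value, and guess the bit whose conditional mean is nearer. Suppose that $|\hat V_n-V_\theta^*(b_0)|<\omega_j/K^2$ and that the event of Step 5 holds. The solution is then within $3/(2K^2)<\pi/(2K^2)$ of the true conditional mean, so the guess is correct. Since $4K^4/M_j\to0$,
$$\mathbb E_\theta\,\mathbb P_\theta\big(|\hat V_n-V_\theta^*(b_0)|\ge\omega_j/K^2\big)\ge\tfrac12-o(1).$$

**Step 7: The rate.** From $M_{j-1}<n$ and (6),
$$j\le\sqrt{\frac{2\log n}{d\tilde g}}+O(\log\log n).$$
For large $n$, it follows that
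$$\frac{\omega_j}{K^2}\ge\frac{\tilde\gamma^{\,j}}{128j^6}\ge(\log n)^{-C}R_d(n;\tilde\gamma)=\varepsilon_n.$$
Bounding the average over $\theta$ by the supremum proves the first assertion of part 3. The prior does not depend on $n$, so the reverse Fatou lemma gives
$$\mathbb E_\theta\limsup_{n\to\infty}\mathbb P_\theta\big(|\hat V_n-V_\theta^*(b_0)|\ge\varepsilon_n\big)\ge\tfrac12.$$
Hence some $\theta$ satisfies the second assertion. ∎

## E Proof of Theorem 4

**Step 1: One-step loss.** We show that $\Gamma(b,a,\mathcal P(\varepsilon))\le C_2\varepsilon$ for all $b$ and $a$.

*Case 1.* Cells have diameter at most $2\varepsilon^{1/(\alpha\beta)}$. For $z\in c$, convexity of $W^1$ and Assumption 1 give $W^1(\psi(b,a,z),b_c)\le2^\alpha L_\psi\varepsilon^{1/\beta}$. Assumption 2 gives the claim with $C_2=2^{\alpha\beta}L_VL_\psi^\beta$.

*Case 2.* Put $\mu=P_ab$ and $F(\lambda)=S\,V(\lambda\mu)$, with $V$ as in Appendix B. View $F$ as a convex function on the affine hull of $\Delta$. It satisfies $|F(\lambda)|\le SV_{\max}\|\lambda\|_1$.

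Let $\bar\lambda$ be the $\bar{\mathbb P}$-conditional mean of $\Lambda$ given its cell, and let $q$ be a subgradient of $F$ at $\bar\lambda$, fixed for each cell. Since $p_cb_c=S\,\bar{\mathbb P}(c)\,\bar\lambda\mu$, homogeneity gives
$$\Gamma=\bar{\mathbb E}\big[F(\Lambda)-F(\bar\lambda)\big]=\bar{\mathbb E}\big[F(\Lambda)-F(\bar\lambda)-\langle q,\Lambda-\bar\lambda\rangle\big].$$
Also $\|\Lambda-\bar\lambda\|_2\le\rho\triangleq2\sqrt\varepsilon$.

Fix a value $\lambda$ of $\Lambda$. Subtract from $F$ a supporting affine function at $\lambda$. This gives a convex $F_0\ge0$ with $F_0(\lambda)=0$, and turns $q$ into a subgradient $q_0$ of $F_0$ at $\bar\lambda$. The last integrand equals
$$-F_0(\bar\lambda)+\langle q_0,\bar\lambda-\lambda\rangle\le F_0(2\bar\lambda-\lambda)-2F_0(\bar\lambda)\le F_0(2\bar\lambda-\lambda).$$

By convexity, $F_0(2\bar\lambda-\lambda)$ is at most the mean of $F_0$ over the ball of radius $2\rho$ about that point. This ball lies in the ball of radius $4\rho$ about $\lambda$. Let $\mathsf A$ denote averaging over balls of radius $4\rho$. The integrand is then at most
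$$2^{S-1}(\mathsf AF_0)(\lambda)=2^{S-1}(\mathsf AF-F)(\lambda).$$

Fix a smooth compactly supported $\chi\ge0$ with $\chi\ge1$ on $\Delta$. Since $\mathsf AF\ge F$ and $\mathsf A$ is symmetric,
$$\Gamma\le2^{S-1}\|f\|_\infty\int\chi\,(\mathsf AF-F)=2^{S-1}\|f\|_\infty\int F\,(\mathsf A\chi-\chi).$$
By Taylor's theorem, $|\mathsf A\chi-\chi|\le C\rho^2$. Its support lies in a fixed bounded set, because $\rho\le2$. Hence $\Gamma\le C_2\varepsilon$.

**Step 2: Approximation error.** For an action–cell history $h$, let $b_h$ be the conditional law of the state. Define $U(h)=0$ at depth $T$, and at smaller depths
$$U(h,a)=r(b_h,a)+\gamma\sum_cp_cU(hac),\qquad U(h)=\max_aU(h,a).$$
For $h$ at depth $t$, identity (1) gives
$$Q^*(b_h,a)-U(h,a)=\gamma\,\Gamma(b_h,a,\mathcal P_{t+1})+\gamma\sum_cp_c\big(V^*(b_{hac})-U(hac)\big).$$
Backward induction and Step 1 yield
$$0\le V^*(b_0)-U(\text{root})\le\sum_{t=1}^T\gamma^tC_2\gamma^{T-t}+\gamma^TV_{\max}=(C_2T+V_{\max})\gamma^T.\tag{8}$$

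**Step 3: Sampling noise.** Since $\prod_tm_t\le C_1^T\exp(dgT^2/2)$, condition (2) implies
$$(64|\mathcal A|)^T\prod_{t=1}^Tm_t\le\gamma^{2T}n.\tag{9}$$
In particular, the full tree has at most $T|\mathcal A|^T\prod_tm_t\le n$ history–action nodes.

Fix one such node $(h,a)$. Let $I_i$ indicate that simulation $i$ visits it. On that event let
$$X_i=r(x,a)+\gamma U(hac)-U(h,a),$$
where $x$ is the simulated state at $h$ and $c$ is the next cell. Otherwise let $X_i=0$.

Given the earlier simulations, the action at every node is fixed. Given also that $I_i=1$, the state at $h$ therefore has law $b_h$. So $X_i$ has conditional mean zero and lies in an interval of length $V_{\max}$. By Hoeffding's lemma, for every real $\lambda$,
$$\exp\Big(\lambda\sum_{i\le m}X_i-\frac{\lambda^2V_{\max}^2}8\sum_{i\le m}I_i\Big)$$
is a supermartingale in $m$.

Stop it at the $N$th visit, or at time $n$ if there are fewer visits, and optimize over $\lambda$. The probability that $N$ visits occur and their $X_i$ sum to more than $E_T\sqrt N$ in absolute value is at most
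$$2\exp(-2E_T^2/V_{\max}^2)\le\delta/n^2.$$
By a union bound over nodes and over $N\le n$, with probability at least $1-\delta$ none of these events occurs. We work on this event.

**Step 4: Estimation error.** Let $\Sigma(h)$ and $\Sigma(h,a)$ be the sums of the returns recorded at a node, and let $N(h)$ be the number of visits to $h$. We show by backward induction that, between simulations, every $h$ at depth $t$ satisfies
$$|\Sigma(h)-N(h)U(h)|\le E_t\sqrt{N(h)}.$$
At depth $T$ the left side is zero.

Suppose the claim holds at depth $t+1$, and write $N_a=N(h,a)$. Then
$$\Sigma(h,a)-N_aU(h,a)=\sum_iX_i+\gamma\sum_c\big(\Sigma(hac)-N(hac)U(hac)\big).$$
Step 3 and the Cauchy–Schwarz inequality give
$$|\Sigma(h,a)-N_aU(h,a)|\le\big(E_T+\sqrt{m_{t+1}}\,E_{t+1}\big)\sqrt{N_a}\le\zeta_t\sqrt{N_a}.$$
So the index of a tried action always lies between $U(h,a)$ and $U(h,a)+2\zeta_t/\sqrt{N_a}$.

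Suppose $N_a\ge2$. When $a$ was last selected, every action had been tried, so its index was at least $U(h)$. Hence $U(h)-U(h,a)\le2\zeta_t/\sqrt{N_a-1}$, and
$$N_a\big(U(h)-U(h,a)\big)\le3\zeta_t\sqrt{N_a}.$$
This also holds for $N_a\le1$, because $\zeta_t\ge V_{\max}$. Summing over actions gives
$$|\Sigma(h)-N(h)U(h)|\le4\zeta_t\sum_a\sqrt{N_a}\le E_t\sqrt{N(h)},$$
which completes the induction.

At the root, $E_0^2=E_T^2(64|\mathcal A|)^T\prod_tm_t$. By (9),
$$|\hat V_n-U(\text{root})|\le E_0/\sqrt n\le E_T\gamma^T.$$

**Step 5: The rate.** Put $a_0=\log(64|\mathcal A|C_1\gamma^{-2})$. Maximality of $T$ in (2) gives $dg(T+1)^2/2+a_0(T+1)>\log n$. Completing the square gives $T+1+a_0/(dg)>\sqrt{2\log n/(dg)}$. Together with (2), this shows
$$T\le\sqrt{\frac{2\log n}{dg}},\qquad\gamma^T\le\exp(g+a_0/d)\,R_d(n;\gamma).\tag{10}$$
Combining (8), Step 4 and (10), with probability at least $1-\delta$,
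$$|\hat V_n-V^*(b_0)|\le(E_T+C_2T+V_{\max})\gamma^T\le C\sqrt{\log(2n/\delta)}\;R_d(n;\gamma).$$
∎
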